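\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\nv}{\boldsymbol{\nu}}
\allowdisplaybreaks

\title{The Price of Private Rounding in Encrypted Distributed Gradient Descent with Attenuated Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The encrypted distributed stochastic gradient method of Zhou, Chen, Zhi and Gao rounds states randomly to a fixed lattice and suppresses the rounding error with an attenuation factor. We determine its best almost sure rate on smooth, strongly convex problems whose gradient noise has bounded fourth moments. The rate depends on how the random numbers used for rounding are correlated. For the original independent rounding it is $(\ln k/k)^{1/3}$. If each agent instead uses its own randomly shifted van der Corput sequence, it improves to $(\ln k/k)^{1/2}$. The logarithm cannot be removed as long as even one agent's random numbers are independent of its neighbors', or all of them are drawn afresh at each iteration. Without either restriction the rate is $k^{-1/2}$, plus an iterated-logarithm term due to gradient and stepsize noise. The lower bounds hold with positive probability on every connected graph. They cover all deterministic attenuation schedules and all capped heterogeneous stepsizes that stay within a bounded factor, at most the condition number, of a common schedule. The main tool is a robust form of Schmidt's theorem on irregularities of distribution.
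\end{abstract}

\section{Introduction}

In distributed stochastic optimization, the agents of a network minimize the average of their objectives by combining noisy local gradient steps with exchanges between neighbors \citep{NO09}. The exchanges can be protected by Paillier encryption \citep{Pai99}, which requires the states to be rounded to integers first. \citet{Zhou26} use unbiased random rounding of fixed precision, multiply the coupling term by a vanishing attenuation factor, and mask the gradients with heterogeneous random stepsizes. They prove almost sure convergence but give no rate.

Rates are known for related methods with attenuated coupling. For nonsmooth strongly convex objectives, \citet{Doan18} obtained a mean square error of order $k^{-1/3}$, up to a logarithm. For smooth ones, \citet{Rei19} obtained $O(k^{-1/2+\epsilon})$ and \citet{Rei21} obtained $O(k^{-1/2})$, which corresponds to a distance $k^{-1/4}$ from the optimum. The update of \citet{Zhou26} differs from these in that its coupling term preserves the sum of the states, as in the quantized consensus rules of \citet{Carli10}. Centralized rates have been reached by changing the algorithm, for example by storing copies of neighbors' states \citep{Kol19}, by matching the precision to the stepsize \citep{Lu20}, or by adding dual variables \citep{Sar26}.

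There is also freedom inside the rounding step. Random rounding amounts to adding a uniform \emph{dither} and rounding down \citep{Aysal08}, and unbiasedness constrains only the marginal law of each dither. Correlation across agents is known to reduce the error \citep{Lu20,Sur22}. So is correlation across time \citep{Wu21}, and van der Corput sequences have been used in this way to derandomize random walks \citep{Shi18}. To our knowledge, it has not been determined what either kind of correlation can achieve in an attenuated gradient method. The question is natural for the algorithm of \citet{Zhou26}, which is meant for agents that trust none of their neighbors and so may be unwilling to share randomness with them.

We answer it for strongly convex problems. The best almost sure order of $\max_i\|\x_i^k-\x^*\|$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & dithers independent over time & any dependence over time\\ \hline
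some agent independent of its neighbors & $(\ln k/k)^{1/3}$ & $(\ln k/k)^{1/2}$\\
any dependence across agents & $(\ln k/k)^{1/2}$ & $k^{-1/2}$
\end{tabular}
\end{center}
Theorem~\ref{thm:upper} attains these rates when the gradient noise has bounded fourth moments. With noisy gradients or random stepsizes, its bound for the last entry is $(\ln\ln k/k)^{1/2}$, the rate of a sample mean. Theorem~\ref{thm:lower} shows that no entry can be replaced by a smaller order, even with exact gradients. It allows every deterministic attenuation schedule, and all capped stepsizes within a bounded factor (at most the condition number) of a common schedule.

In this setting, tuning the original algorithm cannot improve on the exponent $1/3$. Changing only its random number generator gives the exponent $1/2$, and keeping that generator private costs a factor $\sqrt{\ln k}$ in the noise-free case. This factor comes from the theorem of \citet{Sch72} that every sequence has logarithmic discrepancy infinitely often. We adapt the proof of \citet{Hal81}, which builds on \citet{Roth54}.

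\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\{t\}=t-\lfloor t\rfloor$ for the fractional part. Superscripts on states, dithers and stepsizes are iteration indices. The letter $K$ always denotes a power of two, and $T_K=\{K,\ldots,2K-1\}$ is called a stage. For a sequence $(a_k)$ and an index set $I$, we put $a(I)=\sum_{k\in I}a_k$.

\section{Preliminaries}
\subsection{Problem Formulation}

There are $n\ge2$ agents, and $\mathcal N_i$ is the neighbor set of agent $i$. They seek the minimizer $\x^*\in\mathbb R^d$ of $F=\frac1n\sum_{i=1}^nf_i$. Agent $i$ holds a state $\x_i^k$ and computes a stochastic gradient $\g_i^k$ of $f_i$ there. The error is
\[
e^k=\max_i\|\x_i^k-\x^*\|.
\]

\begin{assumption}\label{as:graph}
The graph is undirected and connected, with fixed edge weights $w_{ij}=w_{ji}>0$.
\end{assumption}

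If the weights are drawn at initialization, we condition on them. Let $W$ have entries $w_{ij}$ on edges, zeros at the other off-diagonal positions, and zero row sums. Let $\mu>0$ be the smallest nonzero eigenvalue of $-W$.

\begin{assumption}\label{as:f}
$F$ is $m$-strongly convex, and each $f_i$, which need not be convex, has an $L$-Lipschitz gradient. Moreover,
\[
\E[\g_i^k\,|\,\mathcal F^k]=\nabla f_i(\x_i^k),\qquad \E[\|\g_i^k-\nabla f_i(\x_i^k)\|^4\,|\,\mathcal F^k]\le\sigma^4,
\]
where $\mathcal F^k$ is generated by the initial states, all the dithers defined below, and the gradients and stepsizes before iteration $k$.
\end{assumption}

\subsection{Encrypted Exchange and Dithered Rounding}

Decryption is exact, so the algorithm of \citet{Zhou26} produces the iterates
\begin{equation}\label{eq:alg}
\x_i^{k+1}=\x_i^k+\gamma^k\sum_{j\in\mathcal N_i}w_{ij}(\tilde\x_j^k-\tilde\x_i^k)-\Lambda_i^k\g_i^k .
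\end{equation}
Here $\gamma^k$ is the attenuation factor and $\Lambda_i^k=\operatorname{diag}\{\lambda_{i1}^k,\ldots,\lambda_{id}^k\}$. The vector $\tilde\x_i^k$, which is used on all edges at agent $i$, is the rounding of $\x_i^k$ to a fixed precision $\delta$:
\begin{equation}\label{eq:q}
\tilde x_{il}^k=q_{il}^k(x_{il}^k),\qquad q_{il}^k(\xi)=\delta\lfloor \xi/\delta+u_{il}^k\rfloor .
\end{equation}

\begin{definition}
A \emph{dither scheme} is a joint law for the variables $u_{il}^k$ that does not depend on the problem and under which each $u_{il}^k$ is uniform on $[0,1)$. It is \emph{fresh} if the arrays $(u_{il}^k)_{i,l}$ for different $k$ are independent. It is \emph{private} if the dither sequence of at least one agent is independent of the collection of its neighbors' dither sequences.
\end{definition}

In every scheme, $q_{il}^k$ is nondecreasing and $\E q_{il}^k(\xi)=\xi$ for each fixed $\xi$. The quantizer of \citet{Zhou26} is the case of independent dithers. The word ``private'' refers only to independence; we make no claim about what a neighbor can infer.

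\begin{assumption}\label{as:step}
The factors $\gamma^k\ge0$ are deterministic. There are a constant $\kappa\in[1,L/m]$ and a deterministic sequence $\lambda^k\ge0$ such that
\[
\lambda^k\le\lambda_{il}^k\le\kappa\lambda^k\le\frac1{2m}\qquad\text{for all }i,l,k .
\]
\end{assumption}

No monotonicity or summability is required. The schedules $\gamma^k$ and $\lambda^k$ may depend on $W$, $\delta$ and the constants of the problem class. Within the stated range, $\lambda_{il}^k$ may depend arbitrarily on the dithers and the trajectory. In all proofs we rescale the variable so that $\delta=1$, which leaves $m$ and $L$ unchanged.

\section{The Proposed Dithers and Performance Analyses}
\subsection{Dither Design}

We first explain the rates heuristically. At the optimum, the coupling must cancel the drift $\lambda^k\nabla f_i(\x^*)$. With $\lambda^k\approx1/k$ and $N=1/\gamma^k$, this requires a disagreement of order $N/k$. Meanwhile, if the rounding errors of $N$ consecutive iterations add up to $\mathcal D$, they displace the states by $\mathcal D/N$. The best $N$ balances the two terms, so a good scheme keeps $\mathcal D$ small.

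For $k=\sum_sk_s2^s$ in binary, let $\phi(k)=\sum_sk_s2^{-s-1}$ be the van der Corput sequence. We randomize it by a shift, as in \citet{CP76}. The following table defines four classes of schemes, one scheme in each class, and four rates. All variables denoted by $U$ are independent and uniform on $[0,1)$.
\begin{center}
\begin{tabular}{c|l|l|l}
$p$ & class $\mathcal C_p$ & scheme $\mathsf S_p$ & rate $r_p(t)$\\ \hline
1 & fresh and private & $u_{il}^k=U_{il}^k$ & $(\ln t/t)^{1/3}$\\
2 & private & $u_{il}^k=\{U_{il}+\phi(k)\}$ & $(\ln t/t)^{1/2}$\\
3 & fresh & $u_{il}^k=U^k$ & $(\ln t/t)^{1/2}$\\
4 & all schemes & $u_{il}^k=\{U+\phi(k)\}$ & $t^{-1/2}$
\end{tabular}
\end{center}
Scheme $\mathsf S_1$ is the original one, and $\mathsf S_3$ uses shared randomness as in \citet{Lu20}. In $\mathsf S_2$, all agents' dither sequences are mutually independent.

\medskip
\noindent\textbf{Algorithm 1} (with parameter $p$). Run \eqref{eq:alg} with the following choices.
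\begin{enumerate}
\item[(1)] Generate the dithers by scheme $\mathsf S_p$.
\item[(2)] Set $\gamma^k=1/(Kr_p(K))$ for $k\in T_K$ with $K\ge4$, and $\gamma^k=1$ for $k<4$.
\item[(3)] Set $\lambda^k=1/(m(k+2\kappa))$ and $\lambda_{il}^k=\zeta_{il}^k\lambda^k$. The masks $\zeta_{il}^k$ are drawn from any fixed law on $[1,\kappa]$, independently of each other, of $\mathcal F^k$ and of the current gradients.
\end{enumerate}

\begin{remark}
Algorithm 1 satisfies Assumption~\ref{as:step} and leaves the encrypted exchange unchanged. For $p=1$, its schedules satisfy the conditions of \citet[Theorem 1]{Zhou26}. For $p\ge2$ they do not, since $\sum_k(\gamma^k)^2=\infty$.
\end{remark}

\subsection{Convergence Analysis}

Under $\mathsf S_2$ and $\mathsf S_4$ the current state depends on the current dither, so the rounding error is not a martingale difference. We therefore use estimates that are uniform in the argument of the quantizer. In this subsection, $C$ and the constants in $O(\cdot)$ may be random, but they are almost surely finite and do not depend on time indices.

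\begin{lemma}\label{lem:block}
Consider Algorithm 1 and fix $\tau,\epsilon\in(0,1]$. For large $K$, let $N$ be the power of two with $\tau/2<N\gamma^K\le\tau$, and split $T_K$ into blocks of $N$ consecutive iterations. Almost surely, for all large $K$, every block $B$, every initial segment $B'$ of $B$, all $i,j,l$ and all $\xi,\xi'\in\mathbb R$,
\begin{align}
\Big|\frac1N\sum_{k\in B}\big(q_{jl}^k(\xi')-q_{il}^k(\xi)\big)-(\xi'-\xi)\Big|&\le Cr_p(K)+\epsilon|\xi'-\xi|,\label{eq:full}\\
\Big|\frac1N\sum_{k\in B'}\big(q_{jl}^k(\xi')-q_{il}^k(\xi)\big)\Big|&\le Cr_p(K)+2|\xi'-\xi|.\label{eq:part}
\end{align}
\end{lemma}

\begin{proof}
Note that $N$ has order $Kr_p(K)$. Every quantizer is nondecreasing and satisfies $q(\xi+1)=q(\xi)+1$. Hence bounds on the sums extend from arguments in $N^{-1}\mathbb Z$ to real arguments at an additive cost $O(1)$.

(1) Let $p=1$. For $\xi\in N^{-1}\mathbb Z\cap[0,1]$, Hoeffding's inequality gives
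$|\sum_{k\in B'}(q_{il}^k(\xi)-\xi)|\le2\sqrt{N\ln K}$ except with probability $2K^{-8}$. There are $O(K^2)$ choices of $(B',i,l,\xi)$. The Borel--Cantelli lemma and $\sqrt{\ln K/N}=O(r_1(K))$ give both bounds.

(2) Let $p=2$. On $2^s$ consecutive iterations starting at a multiple of $2^s$, the dithers $u_{il}^k$ are a permutation of $u+t2^{-s}$, $0\le t<2^s$, for some $u\in[0,2^{-s})$. By Hermite's identity, the sum over these iterations is
\begin{equation}\label{eq:hermite}
\sum_kq_{il}^k(\xi)=\lfloor2^s(\xi+u)\rfloor\in[2^s\xi-1,\,2^s\xi+1].
\end{equation}
Each $B'$ is a union of at most $1+\log_2N$ such sets, and $\ln N/N=O(r_2(K))$. This gives both bounds.

(3) Let $p\in\{3,4\}$. All agents use the same quantizer, so the summands in \eqref{eq:part} have a common sign, and \eqref{eq:full} implies \eqref{eq:part}. For $p=4$, \eqref{eq:full} follows from \eqref{eq:hermite} and $1/N=O(r_4(K))$. For $p=3$, it suffices to take $\xi$ and $\xi'-\xi$ in $N^{-1}\mathbb Z\cap[0,1]$. The sum in \eqref{eq:full} is then binomial with mean $N(\xi'-\xi)$. By Bernstein's inequality, it is within $\epsilon N(\xi'-\xi)+20\epsilon^{-1}\ln K$ of its mean except with probability $2K^{-6}$. There are $O(K^2)$ choices of $(B,\xi,\xi')$, and $\ln K/N=O(r_3(K))$. The Borel--Cantelli lemma finishes the proof.
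\end{proof}

Call a run \emph{noise-free} if the gradients are exact and the masks are constant. Put $R_k=r_p(k)$ in that case, and $R_k=r_p(k)+\sqrt{\ln\ln k/k}$ otherwise. For $k\ge16$ this sequence decreases, $R_k\le2R_{2k}$, and $\sum_{t=16}^kR_t=O(kR_k)$.

Let $\x^k$ be the stacked state, $\bar\x^k$ the average state, and
\[
\y^k=\x^k-\mathbf 1_n\otimes\bar\x^k,\qquad M_k=1+\max_{t\le k}e^t .
\]
With $\mathbf W=W\otimes I_d$ and $\bar\lambda^k=\E\lambda_{il}^k$, the update reads
\begin{equation}\label{eq:stack}
\x^{k+1}=\x^k+\gamma^k\mathbf W\tilde\x^k-\bar\lambda^k\nabla f(\x^k)+\nv^k,
\end{equation}
where $\nabla f$ stacks the local gradients and $\nv_i^k=\bar\lambda^k\nabla f_i(\x_i^k)-\Lambda_i^k\g_i^k$.

\begin{lemma}\label{lem:cons}
Under Assumptions~\ref{as:graph} and~\ref{as:f}, Algorithm 1 almost surely satisfies, for all $k\ge s\ge16$,
\begin{equation}\label{eq:cons}
\Big\|\sum_{t=s}^{k-1}\nv^t\Big\|\le CM_kR_s,\qquad \|\y^k\|\le CM_kR_k .
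\end{equation}
\end{lemma}

\begin{proof}
We use the following law of the iterated logarithm \citep[Lemma 2]{Wei85}: the partial sums of a martingale difference sequence with uniformly bounded conditional fourth moments are almost surely $O(\sqrt{k\ln\ln k})$. Since $\|\nabla f(\x^k)\|/M_k$ is bounded by a deterministic constant, this applies to each coordinate of $\nv^k/(\lambda^kM_k)$. Summation by parts against $\lambda^t$ gives $\|\sum_{t=s}^{k-1}\nv^t/M_t\|\le C\sqrt{\ln\ln s/s}$. A second summation by parts, against the nondecreasing sequence $M_t$, gives the first bound. In the noise-free case $\nv^t=0$.

For the second bound, take a block $B=\{s,\ldots,s+N-1\}$ from Lemma~\ref{lem:block}, with $\tau$ and $\epsilon$ to be chosen. Put $\tau'=N\gamma^K$ and $\Delta_k=\max_{s\le t\le k}\|\x^t-\x^s\|$ for $s\le k\le s+N$. As $\sum_{t\in B}\bar\lambda^t=O(N/K)=O(R_K)$, we have
\[
\x^k-\x^s=\frac{\tau'}N\sum_{t=s}^{k-1}\mathbf W\tilde\x^t+O(M_kR_K).
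\]
For $s\le t\le k$, monotonicity gives
\[
q_{jl}^t(x_{jl}^s-\Delta_k)-q_{il}^t(x_{il}^s+\Delta_k)\le\tilde x_{jl}^t-\tilde x_{il}^t\le q_{jl}^t(x_{jl}^s+\Delta_k)-q_{il}^t(x_{il}^s-\Delta_k).
\]
Apply Lemma~\ref{lem:block} to both sides and use $|x_{jl}^s-x_{il}^s|\le2\|\y^s\|$. With a constant $C_0$ that depends only on $W$ and $d$, we obtain
\begin{align*}
\Delta_k&\le C_0\tau'(\|\y^s\|+\Delta_k)+CM_kR_K,\\
\|\x^{s+N}-\x^s-\tau'\mathbf W\x^s\|&\le C_0\tau'(\epsilon\|\y^s\|+\Delta_{s+N})+CM_{s+N}R_K .
\end{align*}
Choose $\tau$ and $\epsilon$ so that $\tau\|W\|\le1$, $C_0\tau\le1/2$ and $C_0(\epsilon+2C_0\tau)\le\mu/2$. The first inequality yields
\begin{equation}\label{eq:Delta}
\Delta_k\le2C_0\tau\|\y^s\|+CM_kR_K .
\end{equation}
On the disagreement subspace, $I+\tau'\mathbf W$ has norm $1-\mu\tau'$. The second inequality therefore yields
\[
\|\y^{s+N}\|\le(1-\mu\tau/4)\|\y^s\|+CM_{s+N}R_K .
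\]
Hence, at every block boundary $s\in[K,2K]$,
\begin{equation}\label{eq:iter}
\|\y^s\|\le(1-\mu\tau/4)^{(s-K)/N}\|\y^K\|+CM_sR_K .
\end{equation}
In particular, $Y_K=\|\y^K\|/(M_KR_K)$ satisfies $Y_{2K}\le2(1-\mu\tau/4)^{K/N}Y_K+C$. Since $K/N\to\infty$, the sequence $Y_K$ is bounded. Now \eqref{eq:iter} and \eqref{eq:Delta} give the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:graph} and~\ref{as:f}, for each $p\in\{1,2,3,4\}$ and any initial states, Algorithm 1 satisfies
\[
e^k=O\Big(r_p(k)+\sqrt{\ln\ln k/k}\Big)\quad\text{almost surely}.
\]
In particular, $e^k=O(r_p(k))$ almost surely for $p\le3$. The same holds for $p=4$ in the noise-free case.
\end{theorem}

\begin{proof}
Let $\z^k=\bar\x^k-\x^*$, and let $\bar\nv^k$ be the average of the $\nv_i^k$. The coupling terms in \eqref{eq:stack} sum to zero, so
\[
\z^{k+1}=\z^k-\bar\lambda^k\nabla F(\bar\x^k)+\bar\nv^k+O(\bar\lambda^k\|\y^k\|).
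\]
Fix a horizon $H$ and put $\hat\z^k=\z^k+\sum_{t=k}^{H-1}\bar\nv^t$. By Lemma~\ref{lem:cons}, for $16\le k<H$,
\[
\hat\z^{k+1}=\hat\z^k-\bar\lambda^k\nabla F(\x^*+\hat\z^k)+O(\bar\lambda^kM_HR_k),
\]
with a constant independent of $H$. Choose $k_0\ge16$ with $\bar\lambda^{k_0}\le1/L$. For $k\ge k_0$, the gradient step contracts the distance to $\x^*$ by the factor $1-m\bar\lambda^k\le1-1/(k+2\kappa)$. Thus
\[
(k+2\kappa)\|\hat\z^{k+1}\|\le(k-1+2\kappa)\|\hat\z^k\|+CM_HR_k .
\]
Sum from $k_0$ to $H-1$, using $\|\hat\z^{k_0}\|\le CM_H$ and $\hat\z^H=\z^H$. This gives $\|\z^H\|\le CM_HR_H$, and with Lemma~\ref{lem:cons} we get $e^H\le CM_HR_H$ for all large $H$.

If $M_H$ were unbounded, then $e^H=M_H-1$ would hold for arbitrarily large $H$ and $M_H$. This is impossible because $R_H\to0$. So $M_H$ is bounded and $e^H=O(R_H)$.
\end{proof}

\subsection{Lower Bound Analysis}

The first lemma says that an unbiased random sequence cannot imitate the discrepancy of a fixed sequence. Step 1 of its proof is the Riesz product of \citet{Hal81}. Versions of Schmidt's theorem for almost every threshold are due to \citet{Hal81} and \citet{TW80}. Here we also need weights and a random comparison measure, with no control on an exceptional event.

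\begin{lemma}\label{lem:schmidt}
There are absolute constants $\eta,h_0,c_0\in(0,1)$ with the following property. Let $0<h\le h_0$, let $a_1,\ldots,a_N\in[0,h]$ sum to $1$, and let $v_1,\ldots,v_N\in(0,1]$ be fixed. Let $P_1,\ldots,P_N$ be arbitrarily dependent random probability measures on $(0,1]$, each with Lebesgue measure as its mean. Let $\theta$ be uniform on $[0,1]$ and independent of them. If
\[
\Pb\Big(\max_{t\le N}\Big|\sum_{k\le t}a_k\big(P_k((0,\theta])-\mathbf 1_{v_k\le\theta}\big)\Big|>h\Big)\le\eta,
\]
then $Nh\ge c_0\ln(1/h)$.
\end{lemma}

\begin{proof}
Put $t_k=a_1+\cdots+a_k$. Define two probability measures on the unit square. The measure $\pi_1$ puts mass $a_k$ at $(t_k,v_k)$. The measure $\pi_2$ is the sum over $k$ of the product of Lebesgue measure on $(t_{k-1},t_k]$ with $P_k$. Then $\E\pi_2$ is Lebesgue measure. Let
\[
D(t,\theta)=(\pi_2-\pi_1)\big((0,t]\times(0,\theta]\big).
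\]
Call $\theta$ \emph{good} if $\sup_t|D(t,\theta)|\le2h$, and \emph{bad} otherwise. Since $a_k\le h$, the points $0$ and $1$ are always good, and a uniform $\theta$ is bad with probability at most $\eta$.

\emph{Step 1: a test function.} Choose $\ell$ with $2N\le2^\ell<4N$, and put
\[
s=\lfloor\tfrac14\log_2(1/h)\rfloor,\qquad\alpha=1/17,\qquad A=\alpha s2^{-\ell}.
\]
We have $s<\ell$ because $N\ge1/h$. For a dyadic rectangle $Q$, let $H_Q$ be the product of the Haar functions of its sides, each equal to $-1$ on the left half and $+1$ on the right half. Call $Q$ empty if it contains no point $(t_k,v_k)$. For $1\le j\le s$, let $\psi_j$ be the sum of $H_Q$ over the empty dyadic rectangles of size $2^{j-\ell}\times2^{-j}$. Define
\[
\Psi=\prod_{j=1}^s(1+\alpha\psi_j)-1,\qquad\Phi(t,\theta)=\int_t^1\!\!\int_\theta^1\Psi(t',\theta')\,d\theta'\,dt' .
\]
Consider a product of distinct factors $\psi_i$ with least index $j$ and greatest index $j+g$. On each dyadic rectangle $Q$ of size $2^{j-\ell}\times2^{-j-g}$ it equals $0$ or $\pm H_Q$, because all coarser Haar factors are constant there. It equals $0$ if $Q$ is not empty. Hence $\Psi$ has integral zero, and $\Psi\ge-1$ gives $\|\Psi\|_{L^1}\le2$.

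The double integral turns $H_Q$ into a product of two tent functions supported in $Q$. This product has maximum $|Q|/4$ and integral $|Q|^2/16$, and its Lipschitz constant in $\theta$ is half the first side of $Q$. At least half of the $2^\ell$ rectangles of each size $2^{j-\ell}\times2^{-j}$ are empty. So the linear terms of $\Psi$ contribute at least $A/32$ to the integral of $\Phi$, and at most $A/4$ to $|\Phi|$. The remaining terms contribute to $|\Phi|$ at most
\[
s\sum_{g\ge1}\alpha^2(1+\alpha)^{g-1}\frac{2^{-\ell-g}}4=\frac{\alpha A}{4(1-\alpha)}=\frac A{64}.
\]
Consequently,
\begin{equation}\label{eq:Phi}
\int\Phi\,d\pi_1=0,\qquad\E\int\Phi\,d\pi_2\ge\frac A{64},\qquad|\Phi|\le\frac A2 .
\end{equation}
Grouping the terms by their least index shows that the Lipschitz constant of $\Phi$ in $\theta$ is at most $\sum_j\alpha(1+\alpha)^{s-j}2^{j-\ell-1}\le2^sA\le Ah^{-1/4}$.

\emph{Step 2: removing the bad thresholds.} Let $G=\lceil h^{-1/2}\rceil$. By averaging, there is a deterministic $\theta_0\in(0,1/G)$ such that the grid $\{\theta_0+i/G:0\le i<G\}$ has at most $\eta G$ bad points in expectation. The good grid points cut $(0,1]$ into at most $G+1$ cells, each open on the left and closed on the right. Let $V$ be the union of the cells longer than $1/G$. Such a cell has $i\ge1$ bad grid points in its interior and length at most $2i/G$. Thus $\E|V|\le2\eta$.

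Let $v^+$ be the right endpoint of the cell containing $v$, and let $\theta^-$ be the largest cell endpoint not exceeding $\theta$. Then $v^+\le\theta$ if and only if $v\le\theta^-$, and $\theta^-$ is good. By Fubini's theorem,
\[
\int\Phi(t,v^+)\,d(\pi_2-\pi_1)(t,v)=\iint\Psi(t,\theta)D(t,\theta^-)\,dt\,d\theta\le4h .
\]
Replacing $v^+$ by $v$ changes $\Phi$ by at most $Ah^{1/4}$ if $v\notin V$, and by at most $A$ if $v\in V$. Write $\bar\pi_1,\bar\pi_2$ for the second marginals. Taking expectations and using \eqref{eq:Phi}, we get
\begin{equation}\label{eq:A}
\frac A{64}\le4h+2Ah^{1/4}+A\,\E[\bar\pi_1(V)+\bar\pi_2(V)].
\end{equation}

\emph{Step 3: the mass of $V$.} Call an interval $J=(\theta',\theta'']$, with endpoints in the grid or in $\{0,1\}$, \emph{heavy} if $\bar\pi_1(J)>|J|/\sqrt\eta$. The union $\Omega$ of all heavy intervals is deterministic. A minimal subfamily with the same union covers each point at most twice, so $|\Omega|\le2\sqrt\eta$.

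Split $V$ into the union $V_2$ of its heavy cells and the rest, $V_1$. Then
\[
\E\bar\pi_1(V_1)\le\E|V|/\sqrt\eta\le2\sqrt\eta,\qquad\E\bar\pi_2(V_2)\le\E\bar\pi_2(\Omega)=|\Omega|\le2\sqrt\eta .
\]
The two marginals differ by at most $4h$ on each cell, because its endpoints are good. Hence the expectation in \eqref{eq:A} is at most $8\sqrt\eta+4h(G+1)$.

Take $\eta=2^{-22}$, and take $h_0$ so small that $s\ge1$ and $2h^{1/4}+4h(G+1)\le1/256$. Then \eqref{eq:A} gives $A\le512h$. Since $A\ge s/(68N)$, the lemma follows.
\end{proof}

For $b>0$, let $\mathcal H_b$ be the set of problems with exact gradients and zero initial states in which every $f_i$ is $m$-strongly convex with a $\kappa m$-Lipschitz gradient, $\|\x^*\|\le\delta$, and $\|\nabla f_i(\x^*)\|\le mb$. These problems satisfy Assumption~\ref{as:f}, and $b$ measures their heterogeneity.

Our examples are scalar. For $d>1$, add $\frac m2\sum_{l\ge2}x_l^2$ to every objective and look at the first coordinate. We drop the coordinate index. For a private scheme, we label the agents so that agent 1 is independent of its neighbors. Put
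\[
w=\sum_{j\in\mathcal N_1}w_{1j},\qquad a_k=w\gamma^k,\qquad\beta_k=m\lambda^k .
\]
For $\theta\in[0,1]$, $\rho>0$ and an interval $I$ of iterations, define
\begin{align*}
D_I&=\sum_{k\in I}a_k\Big(\sum_{j\in\mathcal N_1}\frac{w_{1j}}wq_j^k(\theta)-q_1^k(\theta)\Big),\\
S_I&=\sum_{k\in I}a_k\Big(\sum_{j\in\mathcal N_1}\frac{w_{1j}}w\omega_j^k+\omega_1^k\Big),\qquad\omega_j^k=q_j^k(\theta+\rho)-q_j^k(\theta-\rho).
\end{align*}
These variables depend only on the dithers. They satisfy $S_I\ge0$ and $\E S_I=4\rho\,a(I)$.

\begin{lemma}\label{lem:flow}
Let Assumptions~\ref{as:graph} and~\ref{as:step} hold with $\delta=1$. Suppose that, for some $p$ and some $b,c>0$,
\begin{equation}\label{eq:hyp}
\limsup_{k\to\infty}\frac{e^k}{r_p(k/b)}<c\quad\text{almost surely on every problem in }\mathcal H_b .
\end{equation}
Put $\rho=c\,r_p(K/b)$. Then $\beta(T_K)\ge1/(10\kappa)$ for infinitely many $K$. Moreover, for each $\theta\in[0,1]$, with probability tending to $1$ as $K\to\infty$, all intervals $I\subseteq T_K$ satisfy
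\begin{align}
|D_I|&\le S_I+2\rho+\kappa\rho\,\beta(I),\label{eq:L1}\\
b\,\beta(I)&\le4S_I+8\rho .\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
First give every agent the objective with derivative $f'(x)=\min\{m(x+1),\kappa m(x+1)\}$. Checking both signs of $x+1$ shows that $\lambda_i^kf'(x)\le\kappa\beta_k(x+1)$. The coupling terms sum to zero, so $z^k=\bar x^k+1$ satisfies $z^{k+1}\ge(1-\kappa\beta_k)z^k$. Since $z^0=1$ and $\kappa\beta_k\le1/2$,
\[
e^K\ge z^K\ge\exp\Big(-2\kappa\sum_{k<K}\beta_k\Big).
\]
If $\beta(T_K)<1/(10\kappa)$ for all large $K$, the right side is at least a positive constant times $K^{-1/(5\ln2)}\ge K^{-0.3}$. This contradicts \eqref{eq:hyp}.

Next, for $\chi\in\{0,b\}$, take
\[
f_1(x)=\tfrac m2(x-\theta-\chi)^2,\quad f_2(x)=\tfrac m2(x-\theta+\chi)^2,\quad f_i(x)=\tfrac m2(x-\theta)^2\quad(i\ge3).
\]
The optimum is $\theta$. By \eqref{eq:hyp}, with probability tending to $1$ we have $|x_i^k-\theta|\le\rho$ for all $i$ and $K\le k\le2K$. On this event, monotonicity shows that the sum over $I$ of agent 1's coupling terms is within $S_I$ of $D_I$. By \eqref{eq:alg}, the same sum is within $2\rho$ of $\sum_{k\in I}m\lambda_1^k(x_1^k-\theta-\chi)$. For $\chi=0$ this gives \eqref{eq:L1}. For $\chi=b$ and $\rho<b$ it gives
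\[
D_I\le S_I+2\rho-(b-\rho)\beta(I).
\]
Both conclusions involve only the dithers, whose law is the same in the two problems. So they hold together with probability tending to $1$. Combining them gives $(b-\rho-\kappa\rho)\beta(I)\le2S_I+4\rho$, which implies \eqref{eq:L2} for large $K$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c=c(n,\kappa)>0$ with the following property. Let $p\in\{1,2,3,4\}$ and $b>0$, and run \eqref{eq:alg} under Assumptions~\ref{as:graph} and~\ref{as:step} with any dither scheme in $\mathcal C_p$. Then there is a problem in $\mathcal H_b$ on which, with positive probability,
\[
\limsup_{k\to\infty}\frac{e^k}{\delta\,r_p(k\delta/b)}\ge c .
\]
In particular, no such design achieves $e^k=o(r_p(k))$ almost surely on all problems in $\mathcal H_b$.
\end{theorem}

\begin{proof}
Rescale so that $\delta=1$, which replaces $b$ by $b/\delta$. Suppose that \eqref{eq:hyp} holds. We derive a contradiction when $c$ is small in terms of $n$ and $\kappa$. Let $K\to\infty$ through the values with $\beta(T_K)\ge1/(10\kappa)$. For large $K$,
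\begin{equation}\label{eq:Z}
Z:=\frac{b\,\beta(T_K)}\rho\ge\frac b{10\kappa\rho}\ge K^{1/4}.
\end{equation}
We take $\theta=1/2$ except in the case $p=2$ below. Call an iteration $k$ \emph{active} if $\omega_j^k\ne0$ for some agent $j$. Each iteration is active with probability at most $2n\rho$, and $S_I=0$ if $I$ has no active iteration.

\emph{Preparation for $p=3,4$.} The iteration of $T_K$ with the largest $\beta_k$ is inactive with probability tending to $1$. So \eqref{eq:L2} forces the deterministic bound $b\beta_k\le8\rho$ on $T_K$. Cutting $T_K$ greedily, we obtain at least $Z/20$ disjoint intervals with $8\rho<b\beta(I)\le16\rho$. At least $Z/40$ of them have length at most
\[
40K/Z\le N:=400\kappa K\rho/b .
\]
By \eqref{eq:L2}, with probability tending to $1$ every one of these intervals contains an active iteration.

\emph{Case $p=4$.} Any one of them contains an active iteration with probability at most $2n\rho N=800n\kappa c^2$. This is less than $1/2$ for small $c$, a contradiction.

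\emph{Case $p=3$.} By freshness, each of them has no active iteration with probability at least
\[
(1-2n\rho)^N\ge\exp\big(-1600n\kappa c^2\ln(K/b)\big)\ge K^{-1/8}
\]
for small $c$ and large $K$. These events are independent, and there are at least $K^{1/4}/40$ of them. One of them therefore occurs with probability tending to $1$, a contradiction.

\emph{Preparation for $p=1,2$.} The value $q_1^k(1/2)$ is a fair bit independent of the neighbors' dithers. Hence $|D_{\{k\}}|\ge a_k/2$ with probability at least $1/2$. Apply \eqref{eq:L1} to the iteration with the largest $a_k$, which is inactive with probability tending to $1$. Since $\kappa\beta_k\le1/2$, we get $a_k\le5\rho$ on $T_K$.

By Markov's inequality, $S_{T_K}\le8\rho\,a(T_K)$ with probability at least $1/2$. So \eqref{eq:L2} forces $Z\le32a(T_K)+8$. Cutting $T_K$ greedily, we obtain $J\ge Z/80$ disjoint intervals with $1\le a(I)\le2$. At most a quarter of them have $|I|>4K/J$, and at most a quarter have $\beta(I)>4\beta(T_K)/J$. Call the others \emph{windows}. Note that $4\beta(T_K)/J\le320\rho/b\to0$. For large $K$ there are thus at least $Z/160$ windows, each satisfying
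\[
|I|\le N:=3200\kappa K\rho/b,\qquad\kappa\beta(I)\le1,\qquad\E S_I\le8\rho .
\]
The windows are deterministic. By \eqref{eq:L1}, for each $\theta\in[0,1]$, with probability tending to $1$,
\begin{equation}\label{eq:L3}
|D_{I'}|\le S_I+3\rho\quad\text{for every window $I$ and every subinterval $I'\subseteq I$}.
\end{equation}

\emph{Case $p=2$.} Choose one window $I$ for each $K$, and let $\theta$ be uniform on $[0,1]$ and independent of the dithers. By dominated convergence, \eqref{eq:L3} still holds with probability tending to $1$. Also $\Pb(S_I>16\rho/\eta)\le\eta/2$. With $h=19\rho/\eta$ and $K$ large, it follows that
\[
\Pb\big(\max_{I'\subseteq I}|D_{I'}|>h\big)\le\eta .
\]
By privacy, we can fix the dithers of agent 1 so that this inequality persists, without changing the law of its neighbors' dithers. For $\theta\in[0,1]$, the value $q_j^k(\theta)$ is the indicator of $1-u_j^k\le\theta$. So Lemma~\ref{lem:schmidt} applies with the weights $a_k/a(I)\le h$, the points $v_k=1-u_1^k$, and the measures $P_k$ that put mass $w_{1j}/w$ at $1-u_j^k$. It gives
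\[
c_0\ln(1/h)\le Nh=\frac{60800\,\kappa}\eta\,c^2\ln(K/b).
\]
Since $\ln(1/h)\sim\frac12\ln K$, this is impossible for small $c$.

\emph{Case $p=1$.} Return to $\theta=1/2$, fix a window $I$, and put $t=4000\rho$. Define $\tilde\Pb$ by reweighting each $u_1^k$, $k\in I$, with density $1+2t$ on $[0,1/2)$ and $1-2t$ on $[1/2,1)$. The scheme is fresh and private, so the iterations stay independent, agent 1 stays independent of its neighbors, and their law is unchanged. Thus $\tilde\E D_I=t\,a(I)\ge t$ and $\tilde\E S_I\le16\rho$.

Write $X=D_I-\tilde\E D_I=\sum_{k\in I}a_kX_k$. Under $\tilde\Pb$, the $X_k$ are independent and centered, with $|X_k|\le2$ and variance at least $1/4-t^2\ge1/5$. Therefore $\tilde\E X_k^4\le20(\tilde\E X_k^2)^2$ and $\tilde\E X^4\le23(\tilde\E X^2)^2$. The H\"older and Cauchy--Schwarz inequalities give
\[
\frac{(\tilde\E X^2)^{3/2}}{(\tilde\E X^4)^{1/2}}\le\tilde\E|X|=2\tilde\E\max\{X,0\}\le2\big(\tilde\E X^2\;\tilde\Pb(X>0)\big)^{1/2}.
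\]
Hence $\tilde\Pb(D_I>t)\ge1/92$. Also $\tilde\Pb(S_I>3200\rho)\le1/200$. So the event $\mathcal B_I=\{D_I>S_I+3\rho\}$ has $\tilde\Pb(\mathcal B_I)\ge1/200$. By Cauchy--Schwarz,
\[
\Pb(\mathcal B_I)\ge\frac{\tilde\Pb(\mathcal B_I)^2}{\E[(d\tilde\Pb/d\Pb)^2]}\ge200^{-2}(1+4t^2)^{-N}.
\]
Here $4t^2N$ is an absolute constant times $\kappa c^3\ln(K/b)$. So $\Pb(\mathcal B_I)\ge K^{-1/8}$ for small $c$ and large $K$. The events $\mathcal B_I$ for different windows are independent, and there are at least $K^{1/4}/160$ windows. One of them occurs with probability tending to $1$, which contradicts \eqref{eq:L3}.
\end{proof}

\begin{remark}
In terms of precision and heterogeneity, the lower bound has order $(\delta^2b\ln k/k)^{1/3}$ for the original rounding and $(\delta b\ln k/k)^{1/2}$ for every private scheme. A finer fixed precision therefore does not change the order in $k$. If $m\sum_{k\in T_K}\lambda^k\ge1/(10\kappa)$ for infinitely many $K$, the proof uses only quadratics of equal curvature.
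\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} concerns the iterates of \eqref{eq:alg} along the whole sequence. It does not exclude smaller errors at selected iterations or for averaged iterates. It also does not cover error feedback, in which the rounding offset depends on past states, or stepsizes whose ratios are unbounded.
\end{remark}

\section{Conclusions}

We determined the optimal almost sure rates of the attenuated encrypted gradient method for four classes of dithers, on smooth strongly convex problems and under Assumption~\ref{as:step}. Independent rounding limits the method to $(\ln k/k)^{1/3}$. Privately shifted van der Corput dithers give $(\ln k/k)^{1/2}$ with the same encrypted exchange, and no private scheme has a better order. Removing the logarithm requires dependence over time and also dependence between every agent and its neighbors.

\end{document}
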